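# Reshaping Muon: Optimal Distortion Beyond Row-Major Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Muon can be run on any rearrangement of an $m\times n$ parameter block into a $p\times q$ matrix. We ask how much of the native spectral geometry the best rearrangement retains. If the two shapes have short sides $s\ge p$, the least distortion of the spectral norm over all linear bijections is $\min\{s/p,\sqrt s\}$, up to universal constants. A permutation of the entries attains this order. We thereby determine the order of the Banach–Mazur distance between any two matrix spaces of equal dimension, under every Schatten norm. The permutation needs no divisibility between the shapes, although a Dehn-type obstruction rules out dissections into boundedly many rectangles. We also show that the worst-case iteration count of reshaped Muon on spectrally smooth objectives is proportional to the squared distortion. Thus no representation with short side below $\sqrt s$ improves on normalized momentum by more than a constant, while row-major reshaping can be worse than normalized momentum even at $p=s$.

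## 1 Introduction

Muon moves a weight matrix along the polar factor of its momentum, the steepest-descent direction for the spectral norm (Jordan et al., 2024; Bernstein and Newhouse, 2024). Chang et al. (2026) observe that the block can first be sent to another shape by a Frobenius isometry $T$, and call the resulting family Muse. They order its members by the represented short side $p$, from native Muon down to normalized SGD with momentum (nSGDM) at $p=1$.

Their convergence constants depend on $T$ only through its shape, and they fill each shape in row-major order. But a shape can be filled in many ways, and different fillings give different norms on the block. This raises a question: **once the shape is prescribed, how close to the native spectral geometry can a representation be, and which arrangement of the entries gets there?**

We measure closeness by the distortion
$$
\kappa(T)=\max_{X\ne0}\frac{\|T(X)\|_{\rm op}}{\|X\|_{\rm op}}\cdot\max_{X\ne0}\frac{\|X\|_{\rm op}}{\|T(X)\|_{\rm op}}.
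$$
Its infimum over linear bijections is the Banach–Mazur distance between the two matrix spaces. Let $s\ge p$ be the native short side. Comparing both spaces with Euclidean space gives the lower bound $\sqrt{s/p}$. When $p$ divides $s$, inequalities between tensor unfoldings give the upper bound $s/p$ (M. Wang et al., 2017). For other shapes one can cut the block into rectangles and reassemble them. The resulting bound grows with the number of pieces, which cannot stay bounded even for nearly equal shapes (Dehn, 1903; S. Wang et al., 2017).

We show that the arithmetic of the dimensions does not affect the order of the optimum:
$$
\inf_T\kappa(T)\asymp\min\{s/p,\ \sqrt s\}.
$$

The paper makes three contributions. *(i)* **Distortion as iteration complexity.** For every representation, the worst-case iteration count of Muse under native spectral smoothness is $\Theta(\kappa(T)^2)$ times that of Muon. *(ii)* **A lower bound for all linear maps.** No linear change of variables improves on the displayed order. For fixed integer $s/p$, the bound is asymptotically exact, including its constant. *(iii)* **An optimal ladder of layouts.** We construct one layout for each shape so that every pair of layouts has optimal distortion up to a constant. We also determine the order of the row-major distortion, which depends on the numerator and denominator of $m/p$.

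## 2 A Distortion Axis for Muon

### 2.1 Represented Norms and Their Distortion

We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{S_r}$ for the spectral, Frobenius, nuclear and Schatten-$r$ norms. The Frobenius inner product is $\langle\cdot,\cdot\rangle$, and $\asymp$ hides universal constants. The block has shape $m\times n$ and short side $s=\min(m,n)$. The represented shape is $p\times q$, with $p\le q$ and $d=mn=pq$.

For a linear bijection $T:\mathbb R^{m\times n}\to\mathbb R^{p\times q}$, let $\|T\|$ be its operator norm between the spectral norms, so that $\kappa(T)=\|T\|\|T^{-1}\|$. Define $\kappa_r(T)$ in the same way from the $S_r$ norms. A *representation* is a linear bijection that preserves the Frobenius norm. Every representation satisfies
$$
\|T\|\le\sqrt s,\qquad \|T^{-1}\|\le\sqrt p. \tag{1}
$$
To treat $p\le s$ and $p>s$ together, put
$$
\Lambda=\min\left\{\frac{\max(s,p)}{\min(s,p)},\ \sqrt{\max(s,p)}\right\}.
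$$

### 2.2 Muse under Native Spectral Smoothness

For a compact SVD $A=U\Sigma V^\top$, let $\operatorname{Orth}(A)=UV^\top$, and set $D_T(G)=T^{-1}\operatorname{Orth}(T(G))$. With exact gradients and $X_1=M_0=0$, Muse is the iteration
$$
M_t=\mu_tM_{t-1}+(1-\mu_t)\nabla f(X_t),\qquad X_{t+1}=X_t-\eta_tD_T(M_t).
$$
A *schedule* is any sequence of step sizes $\eta_t>0$ and momentum coefficients $\mu_t\in[0,1)$.

Frobenius smoothness is invariant under all representations, so it cannot distinguish two layouts of the same shape. We use the class for which native Muon is designed. Let $\mathcal F(L,\Delta)$ consist of the differentiable functions $f$ with
$$
\|\nabla f(X)-\nabla f(Y)\|_*\le L\|X-Y\|_{\rm op},\qquad f(0)-\inf f\le\Delta.
$$
Let $N_T(\varepsilon)$ be the least $K$ for which some schedule guarantees $\min_{t\le K}\|\nabla f(X_t)\|_*<\varepsilon$ for all $f\in\mathcal F(L,\Delta)$.

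## 3 Distortion and Complexity of Represented Polar Updates

### 3.1 Stationarity Controlled by the Distortion

The distortion determines the worst-case cost of each individual representation.

**Theorem 3.1.** *For every representation $T$ and every $\varepsilon>0$ with $\varepsilon^2\le L\Delta/8$,*
$$
\frac1{100}\,\kappa(T)^2\frac{L\Delta}{\varepsilon^2}\le N_T(\varepsilon)\le3\,\kappa(T)^2\frac{L\Delta}{\varepsilon^2}.
$$

The proof is in Appendix B.

**Remark 3.1.** Native Muon has $\kappa=1$, and nSGDM has $\kappa=\sqrt s$. The upper bound is the usual descent argument. The lower bound requires a single gradient that loses both factors $\|T\|$ and $\|T^{-1}\|$. Such a gradient exists because a small perturbation can change the polar factor while barely changing the nuclear norm.

### 3.2 A Lower Bound for All Linear Maps

The next bound allows arbitrary preconditioning in addition to reshaping.

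**Theorem 3.2.** *Let $T:\mathbb R^{m\times n}\to\mathbb R^{p\times q}$ be any linear bijection. For $1\le r\le\infty$ and $\vartheta=|1-2/r|$,*
$$
\kappa_r(T)\ge\left(\frac{\Lambda}{\min\{8,\ 1+15\sqrt\Lambda\,\max(s,p)^{-1/12}\}}\right)^{\vartheta}.
$$

The proof is in Appendix C.

**Remark 3.2.** For $p\le s$, two losses multiply. A matrix with $s$ equal singular values must fit into $p$ singular channels, which costs $\sqrt{s/p}$. A random rank-one matrix necessarily spreads over at least about $\min\{s/p,p\}$ channels, which costs the square root of that number. Counting channels detects only the first loss.

### 3.3 The Arithmetic of Row-Major Reshaping

Write $m/p=a/b$ in lowest terms, and let $H=\max(a,b)$.

**Proposition 3.3.** *The row-major reshape $R$ satisfies $\kappa(R)\le a+b-1$ and*
$$
\tfrac12\sqrt{\min(H,s)\min(H,p)}\le\kappa(R)\le2\sqrt{\min(H,s)\min(H,p)}.
$$

**Remark 3.3.** The nearest-square rule sends an $(s+1)\times s$ block to shape $s\times(s+1)$. The short side is unchanged, yet $\kappa(R)\ge s/2$. By Theorem 3.1, this is slower than nSGDM by a factor of order $s$ in the worst case. A transposition repairs that example. It does not repair $(k+1)^2\times k^2\to k(k+1)\times k(k+1)$, where $\kappa(R)\asymp\sqrt s$ in either orientation.

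A natural remedy is to cut the block into a few submatrices and reassemble them. Moving one submatrix is a map of the form $X\mapsto AXB^\top$. The following quantitative form of Dehn's obstruction shows that boundedly many such moves cannot suffice, even if cancellation is allowed.

**Proposition 3.4.** *If a permutation of entries has the form $T(X)=\sum_{\nu=1}^JA_\nu XB_\nu^\top$, then $H\le(J+1)J^{J/2}$.*

Both propositions are proved in Appendix E.

### 3.4 An Optimal Short-Side Ladder

Although the number of pieces must grow, the distortion need not.

**Theorem 3.5.** *There is a universal constant $C\le1250$ with the following property. For every $d$ there are arrangements of coordinates $P_p:\mathbb R^d\to\mathbb R^{p\times(d/p)}$, one for each divisor $p\le\sqrt d$, such that for all such divisors $p,p'$,*
$$
\|P_{p'}P_p^{-1}\|\le C\sqrt{\max(p/p',\,p'/p)}.
$$

**Remark 3.4.** The idea is visible for $(k+1)\times k\to k\times(k+1)$, with $k\ge4$ a power of two. The shapes share a $k\times k$ square, and the extra row must become a column. Repeated folding in half achieves this:
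$$
1\times k\ \to\ 2\times\tfrac k2\ \to\ \cdots\ \to\ \tfrac k2\times2\ \to\ k\times1.
$$
The intermediate shapes have total height and total width $k-2$, so they fit along the diagonal of the shared square. Place them there and perform all the folds *simultaneously*. The row moves into the first diagonal block, each block moves into the next, and the last block becomes the column.

Each entry undergoes at most one fold, and a block-diagonal matrix has the norm of its largest block. For an input of norm one, the new square therefore has norm at most $2+\sqrt2$, and the new column has norm at most $\sqrt2$. The inverse obeys the same bounds, so
$$
\kappa\le(2+\sqrt2)^2+2<14.
$$
The argument is unchanged when each entry is itself a $g\times h$ matrix. Taking $g=k+1$ and $h=k$ repairs the second example of Remark 3.3 for these $k$.

Combining the theorems answers the question of Section 1.

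**Corollary 3.6.** *Let $\mathsf d_r=\inf_T\kappa_r(T)$ be the Banach–Mazur distance between $\mathbb R^{m\times n}$ and $\mathbb R^{p\times q}$ under the $S_r$ norm, and let $\vartheta=|1-2/r|$.*

1. *For all $1\le r\le\infty$, we have $(\Lambda/8)^\vartheta\le\mathsf d_r\le(C^2\Lambda)^\vartheta$. A single permutation of entries satisfies the upper bound for every $r$.*
2. *If the ratio $\ell$ of the larger short side to the smaller is an integer and $\ell=o(\max(s,p)^{1/6})$, then $\mathsf d_r=(1+o(1))\ell^\vartheta$.*
3. *For $\varepsilon^2\le L\Delta/8$, the best representation of shape $p\times q$ has $N_T(\varepsilon)\asymp\Lambda^2L\Delta/\varepsilon^2$.*

Theorem 3.5 and Corollary 3.6 are proved in Appendix D.

**Remark 3.5.** At $p=\theta s$ with $\theta\le1$, the optimal slowdown is of order $\min\{\theta^{-2},s\}$. The ladder therefore reaches the nSGDM rate already at $p=\sqrt s$. A Newton–Schulz step costs $\Theta(dp)$ operations. For $\theta\ge s^{-1/2}$, shortening the side thus *increases* the total worst-case orthogonalization work, by a factor of order $1/\theta$.

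## 4 Distortion at Language-Model Shapes

The table evaluates Proposition 3.3. Its first six rows are the nontrivial nearest-square reshapes listed by Chang et al. (2026). The remaining rows are a vector endpoint and two other nearest-square reshapes.

| Native shape | Represented shape | $m/p$ | $\Lambda$ | Row-major $\kappa$ |
|---|---|---|---|---|
| $2304\times768$ | $1152\times1536$ | $2/1$ | $1.5$ | $\le2$ |
| $2048\times768$ | $1024\times1536$ | $2/1$ | $1.33$ | $\le2$ |
| $768\times2048$ | $1024\times1536$ | $3/4$ | $1.33$ | $\le6$ |
| $3072\times1024$ | $1536\times2048$ | $2/1$ | $1.5$ | $\le2$ |
| $4096\times1024$ | $2048\times2048$ | $2/1$ | $2$ | $\le2$ |
| $1024\times4096$ | $2048\times2048$ | $1/2$ | $2$ | $\le2$ |
| $1024\times1024$ | $1\times2^{20}$ | $1024/1$ | $32$ | $32$ |
| $1089\times1024$ | $1056\times1056$ | $33/32$ | $1.03$ | $\ge16.5$ |
| $1025\times1024$ | $1024\times1025$ | $1025/1024$ | $1$ | $\ge512$ |

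Every nearest-square representation in those experiments has a large short side and also lies within a small factor of the native norm. Their agreement with native Muon could be due to either property. The last two rows separate the properties and would provide a direct test.

## 5 Discussion

Up to universal constants, the short side determines the geometry of a matrix space of given dimension. Comparable short sides give uniformly isomorphic spaces, and the isomorphism can be a permutation. Row-major order can miss this optimum by a factor of order $s$. With the layouts of Theorem 3.5, every two rungs of the short-side ladder are as close as any linear map could make them, up to a constant.

## 6 Limitations

The constant in Theorem 3.5 is not optimized and is too large to give useful numerical bounds at present model widths. For short sides with a fixed non-integer ratio, we determine the order of the distance but not its limiting value.

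Theorem 3.1 is a worst-case statement for exact gradients and exact polar factors, with the native spectral geometry as the reference. A particular loss may be better adapted to another layout. We report no training experiments.

# Appendix

## A Related Work

▶ **Representations for Muon.** Chang et al. (2026) introduce the family studied here and prove stationarity bounds under Frobenius smoothness. Tensorion selects among unfoldings of a tensor and favors balanced ones (Bogachev et al., 2026). TEON orthogonalizes unfoldings of stacked gradients (R. Zhang et al., 2026). J. Zhang and Lin (2026) give tight stochastic complexity bounds in the native geometry. We optimize over all maps to a prescribed shape. The device of forcing a large gradient at every iterate, used in Appendix B, follows Cartis et al. (2010) and Drori and Shamir (2020).

▶ **Distances between matrix norms.** Tomczak-Jaegermann (1978) determines the order of the distance between different Schatten norms on the same shape. Corollary 3.6 treats the same norm on different shapes, for which we know of no earlier determination. Hu (2014) and M. Wang et al. (2017) compare the norms of a tensor and its unfoldings. The latter work already contains our spectral upper bound when one short side divides the other. Averaging with trace duality is a standard lower-bound method (Tomczak-Jaegermann, 1989). Controlling a bilinear random matrix by its flattenings, as in Lemma C.2, goes back to Haagerup and Pisier (1993); see also Bandeira et al. (2025).

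▶ **Dissections and decomposition methods.** Dehn (1903) found the commensurability obstruction to rectangular dissection. Kenyon (1996) gives logarithmic bounds for tilings by squares, and S. Wang et al. (2017) study the number of pieces needed to turn one integer rectangle into another. Proposition 3.4 is a variant for sums of Kronecker products. Shifting a chain of summands inside a larger space is the idea of Pełczyński's (1960) decomposition method, used in finite dimensions by Bennett et al. (1977). Our contribution is a chain of dissections that fits block-diagonally inside the matrix itself.

## B Proof of Theorem 3.1

Put $\alpha=\|T\|$, $\beta=\|T^{-1}\|$ and $\kappa=\alpha\beta\ge1$. Since $T^{-1}$ is the adjoint of $T$, its norm between the nuclear norms equals $\alpha$.

**Lemma B.1.** *There is $G\ne0$ such that $D=D_T(G)$ satisfies*
$$
\langle G,D\rangle\le\frac5\kappa\|G\|_*\|D\|_{\rm op}.
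$$

*Proof.* If $p=1$, then $D=G/\|G\|_F$, and $\kappa\le\sqrt s$ by (1). Take $G$ with singular values $1,s^{-1/2},\dots,s^{-1/2}$. Then $\|G\|_F^2\le2$, $\|G\|_{\rm op}=1$ and $\|G\|_*\ge\sqrt s$, which proves the claim.

Now let $p\ge2$. The extreme points of the nuclear ball have rank one, so there are unit vectors $y,z$ with $\|T^{-1}(yz^\top)\|_*=\alpha$. Set
$$
\mathcal V=\{V:y^\top V=0,\ Vz=0\},\qquad
\beta'=\max\{\|T^{-1}V\|_{\rm op}:V\in\mathcal V,\ \|V\|_{\rm op}\le1\}.
$$
We bound $\beta'$ from below in two ways.

First, if $\|U\|_{\rm op}\le1$, then $(I-yy^\top)U(I-zz^\top)$ lies in the spectral unit ball of $\mathcal V$. It differs from $U$ by at most $\sqrt2$ in Frobenius norm. Hence $\beta'\ge\beta-\sqrt2$.

Second, $\dim\mathcal V=(p-1)(q-1)\ge d/4$. Some member of the orthonormal basis $T(e_ie_j^\top)$ therefore has a projection onto $\mathcal V$ of Frobenius norm at least $1/2$. Normalizing this projection gives a matrix $V$ with $(T^{-1}V)_{ij}\ge1/2$. Together,
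$$
\beta'\ge\max\{1/2,\ \beta-\sqrt2\}\ge\beta/4.
$$

Maximize the convex function $V\mapsto\|T^{-1}(yz^\top+V)\|_{\rm op}$ over the spectral unit ball of $\mathcal V$. Averaging over $\pm V$ shows that the maximum is at least $\beta'$. It is attained at an extreme point $V$, which is a partial isometry.

For $\delta>0$, let $G=T^{-1}(yz^\top+\delta V)$. Then $D=T^{-1}(yz^\top+V)$, so $\|D\|_{\rm op}\ge\beta/4$. As $\delta\to0$, we have $\langle G,D\rangle\to1$ and $\|G\|_*\to\alpha$. A small $\delta$ proves the lemma. ∎

**Upper bound.** Take $\mu_t=0$ and $\eta_t=\eta=\varepsilon/(L\alpha\beta^2)$. Every $G$ satisfies
$$
\langle G,D_T(G)\rangle=\|T(G)\|_*\ge\|G\|_*/\alpha,\qquad\|D_T(G)\|_{\rm op}\le\beta.
$$
Whenever $\|\nabla f(X_t)\|_*\ge\varepsilon$, smoothness gives
$$
f(X_t)-f(X_{t+1})\ge\frac{\eta\varepsilon}\alpha-\frac{L\eta^2\beta^2}2=\frac{\varepsilon^2}{2L\kappa^2}.
$$
Thus $N_T(\varepsilon)\le2\kappa^2L\Delta/\varepsilon^2+1\le3\kappa^2L\Delta/\varepsilon^2$.

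**Lower bound.** Fix a schedule and an integer $1\le K\le\kappa^2L\Delta/(100\varepsilon^2)$. If no such integer exists, there is nothing to prove. Take $G,D$ from Lemma B.1, with $G$ scaled so that $\|G\|_*=\varepsilon$. Choose $B$ with $\|B\|_*=1$ and $\langle B,D\rangle=\|D\|_{\rm op}$. Put
$$
c=\frac{\langle G,D\rangle}{\|D\|_{\rm op}}\le\min\{\varepsilon,\ 5\varepsilon/\kappa\},\qquad G_0=G-cB.
$$
Then $\langle G_0,D\rangle=0$ and $\|G_0\|_*\le2\varepsilon$.

Let $\tau_t=\|D\|_{\rm op}\sum_{i<t}\eta_i$ and $\mathcal Z=(-\infty,0]\cup\{\tau_1,\dots,\tau_K\}$. Define $\phi$ by $\phi(0)=0$ and $\phi'(\tau)=-c+\frac L2\operatorname{dist}(\tau,\mathcal Z)$, and set
$$
f(X)=\langle G_0,X\rangle+\frac L{16\varepsilon^2}\langle G_0,X\rangle^2+\phi(-\langle B,X\rangle).
$$

The first two terms together are $L/2$-smooth and bounded below by $-4\varepsilon^2/L$. The last term is also $L/2$-smooth. On the negative axis, $\phi\ge0$. On the positive axis, the negative part of $\phi'$ is bounded by a sum of $K$ tent functions, each of area $2c^2/L$. Consequently
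$$
f(0)-\inf f\le\frac{4\varepsilon^2}L+\frac{50K\varepsilon^2}{L\kappa^2}\le\Delta,
$$
and $f\in\mathcal F(L,\Delta)$.

For $t\le K$, the gradient at $-\sum_{i<t}\eta_iD$ equals $G_0-\phi'(\tau_t)B=G$. By induction, each $M_t$ is a positive multiple of $G$, and these points are exactly the iterates. All of the first $K$ gradients have nuclear norm $\varepsilon$, so $N_T(\varepsilon)>K$. ∎

## C Proof of Theorem 3.2

By transposing, and replacing $T$ with $T^{-1}$ if necessary, we may assume $p\le m\le n$. Put
$$
\omega=\max\{p^{-1/2},\ \sqrt{p/m}\}.
$$
Then $\Lambda=\sqrt{m/p}/\omega\ge\omega^{-2}$.

We use two facts about a uniform unit vector $u\in\mathbb R^m$. Its fourth moments are
$$
\mathbb E\,u_iu_ju_ku_l=\frac{\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}}{m(m+2)}. \tag{2}
$$
For $m\ge2$, every $1$-Lipschitz function $F$ on the sphere satisfies
$$
\mathbb E\,e^{\lambda(F(u)-\mathbb EF(u))}\le e^{\lambda^2/(2(m-1))}\qquad(\lambda\in\mathbb R). \tag{3}
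$$
This follows from the spherical logarithmic Sobolev inequality (Mueller and Weissler, 1982) by Herbst's argument (Ledoux, 2001, Section 5.1).

**Lemma C.1.** *Let $J$ be a linear isometry from $\mathbb R^m$ into a matrix space with the Frobenius norm, and let $M=J(u)$. Put $\Sigma=\mathbb EMM^\top$, $\Sigma'=\mathbb EM^\top M$ and $\sigma^2=\max\{\|\Sigma\|_{\rm op},\|\Sigma'\|_{\rm op}\}$. Then*
$$
\mathbb E(\|M\|_{\rm op}-\sigma)_+\le5m^{-1/12}.
$$

*Proof.* Let $\delta=m^{-1/3}$. Let $P$ and $Q$ be the spectral projections of $\Sigma$ and $\Sigma'$ for the eigenvalues above $\delta$. Since $\Sigma$ and $\Sigma'$ have trace one, both projections have rank at most $1/\delta$. The two off-diagonal blocks of $M$ have orthogonal row spaces and orthogonal column spaces, so
$$
\|M\|_{\rm op}\le\|PMQ\|_{\rm op}+\max\{\|PM\|_{\rm op},\|MQ\|_{\rm op}\}+\|P^\perp MQ^\perp\|_{\rm op}.
$$

For the first term, $\mathbb E\langle M,A\rangle^2\le\|A\|_F^2/m$ for every $A$. Hence $\mathbb E\|PMQ\|_F^2\le\delta^{-2}/m=\delta$.

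For the second term, fix unit vectors $x,y$. Then $x^\top M^\top My=u^\top Au$ for a symmetric $A$ with $\|A\|_{\rm op}\le1$. By (2), its variance is at most $2/m$. Thus $E=Q(M^\top M-\Sigma')Q$ satisfies $\mathbb E\|E\|_F^2\le2\delta$. Since $\|MQ\|_{\rm op}\le\sigma+\|E\|_F^{1/2}$, we obtain
$$
\mathbb E(\|MQ\|_{\rm op}-\sigma)_+\le(2\delta)^{1/4}.
$$
The same holds for $PM$.

For the third term, write $W=P^\perp MQ^\perp=\sum_iu_iW_i$. By (2),
$$
m(m+2)\,\mathbb E\|W\|_{S_4}^4=\Big\|\sum_iW_iW_i^\top\Big\|_F^2+\Big\|\sum_iW_i^\top W_i\Big\|_F^2+\sum_{i,j}\operatorname{tr}\big[(W_iW_j^\top)^2\big].
$$
The last sum is at most $\sum_{i,j}\|W_iW_j^\top\|_F^2$, which equals the middle term. The matrix $m^{-1}\sum_iW_iW_i^\top\preceq P^\perp\Sigma P^\perp$ has norm at most $\delta$ and trace at most one. The same bounds hold for $m^{-1}\sum_iW_i^\top W_i$. Hence $\mathbb E\|W\|_{\rm op}^4\le3\delta$.

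The errors sum to at most $(1+2\cdot2^{1/4}+3^{1/4})\delta^{1/4}<5m^{-1/12}$. ∎

**Lemma C.2.** *Let $O:\mathbb R^{m\times n}\to\mathbb R^{p\times q}$ be a representation. If $u,v$ are independent uniform unit vectors, then*
$$
\mathbb E\|O(uv^\top)\|_{\rm op}\le\min\{8\omega,\ \omega+15m^{-1/12}\}.
$$

*Proof.* Put $M=O(uv^\top)$. As a vector in $\mathbb R^d$, it has second-moment matrix $I/d$. In particular, $\mathbb EMM^\top=I/p$ and $\mathbb EM^\top M=I/q$.

**First bound.** If $m\le3$, then $8\omega\ge1\ge\|M\|_{\rm op}$, so assume $m\ge4$. For a unit vector $y\in\mathbb R^p$, the function $F_y=\|M^\top y\|$ has mean at most $p^{-1/2}$. It is $1$-Lipschitz in each of $u$ and $v$. Applying (3) first in $u$ and then to $\mathbb E_uF_y$ gives
$$
\mathbb Ee^{\lambda(F_y-\mathbb EF_y)}\le e^{\lambda^2/(m-1)}.
$$
Take a $1/2$-net $\mathcal N$ of the unit sphere of $\mathbb R^p$ with $|\mathcal N|\le5^p$. The sub-Gaussian maximal inequality yields
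$$
\mathbb E\|M\|_{\rm op}\le2\,\mathbb E\max_{y\in\mathcal N}F_y\le2p^{-1/2}+4\sqrt{\frac{p\ln5}{m-1}}\le8\omega.
$$

**Second bound.** Let $V_1(v)$ and $V_2(v)$ be the vertical and horizontal stacks of the matrices $m^{-1/2}O(e_iv^\top)$, $1\le i\le m$. Lemma C.1, applied conditionally on $v$, gives
$$
\mathbb E\|M\|_{\rm op}\le\mathbb E\max\{\|V_1\|_{\rm op},\|V_2\|_{\rm op}\}+5m^{-1/12}. \tag{4}
$$
Both stacks depend linearly and isometrically on $v$. We show that each has parameter $\sigma\le\omega$.

We have $\mathbb EV_1^\top V_1=I/q$. Identify a unit vector $y\in\mathbb R^{mp}$ with a matrix $Y\in\mathbb R^{p\times m}$. Then
$$
\mathbb E\|V_1^\top y\|^2=\frac1d\max_{Z\in\mathbb R^{q\times n},\ \|Z\|_F=1}\Big(\sum_{i,j}\big\langle O(e_ie_j^\top),\,Ye_ie_j^\top Z^\top\big\rangle\Big)^2.
$$
The sum is the trace pairing of the orthogonal map $O$ with the map $X\mapsto YXZ^\top$. The singular values of the latter sum to $\|Y\|_*\|Z\|_*\le\sqrt{pn}$. Therefore $\|\mathbb EV_1V_1^\top\|_{\rm op}\le pn/d=p/m$.

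Likewise, $\mathbb EV_2V_2^\top=I/p$. The same computation with $X\mapsto YX^\top Z^\top$, where $Y\in\mathbb R^{p\times n}$ and $Z\in\mathbb R^{q\times m}$, gives $\|\mathbb EV_2^\top V_2\|_{\rm op}\le pm/d\le p/m$.

By Lemma C.1, the expected maximum in (4) is at most $\omega+10n^{-1/12}$. ∎

*Proof of Theorem 3.2.* Let $r'$ be the exponent conjugate to $r$. Since $\kappa_r(T)=\kappa_{r'}((T^{-1})^*)$, we may assume $r\ge2$. Scale $T$ so that $|\det T|=1$. Write $T=OS$, where $O$ is a representation and $S$ is positive definite on $\mathbb R^{m\times n}$.

By the arithmetic–geometric mean inequality, $\operatorname{tr}S\ge d$ and $\operatorname{tr}S^{-1}\ge d$. Every random $Z$ with second-moment matrix $I/d$ therefore satisfies
$$
\mathbb E\langle TZ,OZ\rangle\ge1,\qquad\mathbb E\langle Z,T^{-1}OZ\rangle\ge1. \tag{5}
$$

In the first inequality, let $\sqrt mZ$ be uniform among the matrices with orthonormal rows. Then $\|Z\|_{S_r}=m^{-\vartheta/2}$ and $\|OZ\|_{S_{r'}}\le p^{\vartheta/2}$. Hölder's inequality gives
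$$
\|T\|_{S_r\to S_r}\ge(m/p)^{\vartheta/2}.
$$

In the second, take $Z=uv^\top$. Then $\|Z\|_{S_{r'}}=1$. Also $\|OZ\|_{S_r}\le\|OZ\|_{\rm op}^\vartheta$, because $\|OZ\|_F=1$. Hölder's and Jensen's inequalities give
$$
\|T^{-1}\|_{S_r\to S_r}\ge\big(\mathbb E\|O(uv^\top)\|_{\rm op}\big)^{-\vartheta}.
$$
Multiply the two bounds, and apply Lemma C.2 together with $\omega^{-1}\le\sqrt\Lambda$. ∎

## D Proofs of Theorem 3.5 and Corollary 3.6

**Notation.** A *board* is a finite list of rectangular arrays of cells, which we call rectangles. Its area $|\mathcal A|$ is its number of cells, and $+$ denotes concatenation of lists. A *filling* assigns a number to each cell. Its norm is the largest spectral norm among the rectangles. We allow complex fillings throughout this appendix.

A bijection between the cells of two boards acts linearly on fillings. A *piece* of the bijection is a product set $I\times J$ in one source rectangle that is carried into one target rectangle by a map $(i,j)\mapsto(\pi(i),\pi'(j))$. The bijection is a *$(c,c')$-dissection* if its domain can be partitioned into pieces so that each source rectangle contains at most $c$ pieces and each target rectangle receives at most $c'$.

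**Lemma D.1.** *A $(c,c')$-dissection $\Phi$ satisfies $\|\Phi\|\le\sqrt{c'}$ and $\|\Phi^{-1}\|\le\sqrt c$.*

*Proof.* Start with a filling of norm at most one, and let $Y$ be a target rectangle. It is partitioned into at most $c'$ sets $I_\nu\times J_\nu$, each carrying a matrix of norm at most one. For unit vectors $u,v$,
$$
|u^*Yv|\le\sum_\nu\|u_{I_\nu}\|\|v_{J_\nu}\|\le\sqrt{c'}\Big(\sum_\nu\|u_{I_\nu}\|^2\|v_{J_\nu}\|^2\Big)^{1/2}=\sqrt{c'}.
$$
The inverse is a $(c',c)$-dissection. ∎

**Lemma D.2.** *Suppose the rectangles of a board $\mathcal C$ are placed as submatrices inside a board $\mathcal W$, so that any two placed in the same rectangle share no row and no column. Let $\Phi:\mathcal A+\mathcal C\to\mathcal B+\mathcal C$ be a bijection. Extend it to $\Psi:\mathcal A+\mathcal W\to\mathcal B+\mathcal W$ by fixing the other cells of $\mathcal W$. Then*
$$
\|\Psi\|\le2+\|\Phi\|,\qquad\|\Psi^{-1}\|\le2+\|\Phi^{-1}\|.
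$$

*Proof.* Take a filling of norm at most one. Its restriction to $\mathcal A+\mathcal C$ has norm at most one. Extending a filling of $\mathcal C$ by zeros to $\mathcal W$ preserves its norm, because the result is block-diagonal. Erasing the entries in $\mathcal C$ thus leaves a filling of $\mathcal W$ of norm at most two. Inserting the output of $\Phi$ adds at most $\|\Phi\|$. The same argument applies to the inverse. ∎

**The cutting procedure.** Fix a *tile* shape $x\times y$. Let $\mathcal A$ have area at least $2xy$. Suppose that all but at most one of its rectangles have height divisible by $x$ or width divisible by $y$.

1. Cut every rectangle after each $x$-th row and each $y$-th column. The fragments are tiles, *uprights* (height $x$, width below $y$), *flats* (height below $x$, width $y$), and at most one *corner* (smaller in both directions).
2. Put the uprights side by side and cut after each $y$-th column. Stack the flats and cut after each $x$-th row. Each upright or flat is split into at most two pieces.
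3. Apart from tiles, at most one upright, one flat and one corner remain. Their total area is below $3xy$ and is congruent to $|\mathcal A|$ modulo $xy$. Add zero, one or two tiles to them to form a board $\mathcal S$ of area exactly $2xy+(|\mathcal A|\bmod xy)$. Enough tiles exist because $|\mathcal A|\ge2xy$. The other tiles form a board $\mathcal E$.

This defines a bijection $\mathcal A\to\mathcal E+\mathcal S$. The board $\mathcal S$ has at most five rectangles, each fitting inside a tile. All of them except the corner have height $x$ or width $y$. If $x$ and $y$ are even, the procedure can therefore be applied to $\mathcal S$ with tile shape $(x/2)\times(y/2)$.

*Proof of Theorem 3.5.* If $d<7$, any arrangements work, by (1). Otherwise, fix the power of two $A$ with $7A\le d<14A$. It does not depend on $p$.

Given $p$, let $x=2^N$ be the least power of two, with $N\ge0$, such that $p<8x$. Put $y=A/x$. If $x>1$, then $p\ge4x$, so $x^2\le d/16<A$. In every case $y$ is a power of two and $y\ge x$. For $0\le k\le N$, set
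$$
x_k=2^{-k}x,\qquad y_k=2^{-k}y,\qquad A_k=4^{-k}A.
$$

**Step 1: The first cut.** Apply the cutting procedure to the $p\times q$ rectangle with tile shape $x\times y$. Call the result $\mathcal E_0+\mathcal S_0$.

If $x>1$, then $q<3.5y$. There are at most $8\cdot4$ fragments, including at most seven uprights and three flats. If $x=1$, there are at most thirteen tiles, at most seven uprights, and no other fragments. In both cases the map is a $(42,7)$-dissection. The board $\mathcal E_0$ has $\lfloor d/A\rfloor-2\ge5$ tiles.

**Step 2: A shrinking chain.** For $1\le k\le N$, apply the procedure with tile shape $x_k\times y_k$ to obtain
$$
\mathcal S_{k-1}\longrightarrow\mathcal E_k+\mathcal S_k. \tag{6}
$$
Each source rectangle has at most four fragments. Old tiles give only tiles. Among the other fragments, the old upright gives at most two uprights and the old flat at most two flats. The old corner gives at most one upright, one flat and one corner. Thus each source rectangle has at most six pieces, and there are at most three uprights and three flats in total. So (6) is a $(6,3)$-dissection.

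By induction, $|\mathcal S_k|=2A_k+(d\bmod A_k)$. For $k\ge1$, the number of tiles in $\mathcal E_k$ is therefore
$$
\frac{|\mathcal S_{k-1}|-|\mathcal S_k|}{A_k}\in\{6,7,8,9\}.
$$
This number depends only on $d$ and $k$. Since $x_N=1$, the last board $\mathcal S_N$ has no flat or corner. It consists of at most three single rows.

**Step 3: Running the chain simultaneously.** Suppose $N\ge1$, and put $\mathcal C=\mathcal S_1+\dots+\mathcal S_{N-1}$. The disjoint union of the maps (6) is a bijection
$$
\mathcal S_0+\mathcal C\longrightarrow(\mathcal E_1+\dots+\mathcal E_N+\mathcal S_N)+\mathcal C.
$$
It is still a $(6,3)$-dissection, because different maps in (6) have different source rectangles and different target rectangles.

For $j\le5$, place the $j$-th rectangles of $\mathcal S_1,\dots,\mathcal S_{N-1}$, where present, along the diagonal of the $j$-th tile of $\mathcal E_0$. They fit because $\sum_{k\ge1}x_k<x$ and $\sum_{k\ge1}y_k<y$. Apply Lemma D.2 with $\mathcal W=\mathcal E_0$, and compose with Step 1. This gives a bijection $\Phi_p$ from the $p\times q$ rectangle to
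$$
\mathcal B_p=\mathcal E_0+\dots+\mathcal E_N+\mathcal S_N.
$$
By Lemmas D.1 and D.2,
$$
\|\Phi_p\|\le\sqrt7\,(2+\sqrt3)<10,\qquad\|\Phi_p^{-1}\|\le\sqrt{42}\,(2+\sqrt6)<29. \tag{7}
$$
If $N=0$, let $\Phi_p$ be the map of Step 1, which also satisfies (7).

**Step 4: Comparing two shapes.** Number the cells of $\mathcal B_p$ from $1$ to $d$, taking the rectangles in the listed order and each rectangle in row-major order. Define $P_p$ by writing a vector into these cells and then applying $\Phi_p^{-1}$.

Let $p<p'$, and use primes for the quantities belonging to $p'$. The ratio $\rho=x'/x$ is a positive integer. Moreover $\rho\le2p'/p$: either $x'=1$, or $x'\le p'/4$ while $x>p/8$. Let $\Gamma:\mathcal B_p\to\mathcal B_{p'}$ match cells with equal numbers.

At each level $k\le N$, the two boards have equally many tiles, all of area $A_k$. Hence $\Gamma$ maps each such tile to a tile by the row-major reshape
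$$
x_k\times y_k\to\rho x_k\times(y_k/\rho).
$$
This is a $(\rho,\rho)$-dissection, whose pieces are the $\rho$ consecutive blocks of columns.

The remaining cells occupy at most three rows in $\mathcal B_p$. In $\mathcal B_{p'}$, the number of rows they occupy is at most
$$
9\sum_{k=N+1}^{N'}x'_k+3=9(\rho-1)+3\le9\rho.
$$
In a filling of norm at most one, each row has Euclidean norm at most one. On either board, the remaining cells thus have Frobenius norm at most $3\sqrt\rho$. This bounds the norm of any rearrangement of them.

It follows that $\|\Gamma\|$ and $\|\Gamma^{-1}\|$ are at most $3\sqrt\rho$. Since $P_{p'}P_p^{-1}=\Phi_{p'}^{-1}\Gamma\Phi_p$, both this map and its inverse have norm at most
$$
29\cdot3\sqrt{2p'/p}\cdot10<1250\sqrt{p'/p}.\qquad∎
$$

*Proof of Corollary 3.6.* By symmetry, assume $p\le s=m$, and take $T=P_pP_s^{-1}$. Theorem 3.5 and (1) give
$$
\|T\|\le C\sqrt{s/p},\qquad\|T^{-1}\|\le\min\{C\sqrt{s/p},\ \sqrt p\}.
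$$
Thus $\kappa(T)\le C^2\Lambda$, and these bounds hold for complex matrices too.

The Riesz–Thorin theorem for Schatten classes (Pisier and Xu, 2003) states that a complex-linear map $U$ satisfies
$$
\|U\|_{S_r\to S_r}\le\|U\|_{S_\infty\to S_\infty}^{1-2/r}\,\|U\|_{S_2\to S_2}^{2/r}\qquad(2\le r\le\infty).
$$
Applying it to $T$ and $T^{-1}$ gives $\kappa_r(T)\le(C^2\Lambda)^\vartheta$. Duality extends this to $r<2$, since $T^*=T^{-1}$. With Theorem 3.2, this proves part 1.

For part 2, cut the block into $\ell$ horizontal bands and put them side by side. Lemma D.1 and interpolation give $\mathsf d_r\le\ell^\vartheta$. Under the stated hypothesis, $\Lambda=\ell$ eventually, and the denominator in Theorem 3.2 tends to one.

Part 3 follows from part 1 and Theorem 3.1, because permutations are representations. ∎

## E Proofs of Propositions 3.3 and 3.4

Since $m/p=q/n=a/b$ in lowest terms, there are integers $g,h$ with
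$$
m=ga,\qquad p=gb,\qquad n=bh,\qquad q=ah.
$$

*Proof of Proposition 3.3.* We show, without using $p\le q$, that
$$
\tfrac12\min(H,s)\le\|R\|^2\le\min(a+b-1,\,s). \tag{8}
$$
Applying (8) to both $R$ and $R^{-1}$ proves the proposition. Index rows, columns and row-major positions from zero.

For the upper bound, write a position as $\gamma abh+\xi$, with $0\le\gamma<g$ and $0\le\xi<abh$. Its source cell is $(\gamma a+\lfloor\xi/n\rfloor,\ \xi\bmod n)$, and its target cell is $(\gamma b+\lfloor\xi/q\rfloor,\ \xi\bmod q)$. The multiples of $n$ and $q$ cut the range of $\xi$ into $a+b-1$ intervals. Each interval, taken over all $\gamma$, is a piece. Lemma D.1 and (1) give the bound.

For the lower bound, we find cells in distinct source rows and distinct source columns whose images form a product set. Their indicator matrix has norm one. The squared norm of its image is the number of cells.

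Suppose $b\ge a$. The first target column consists of the positions $tq$, for $0\le t<gb$. Their source cells are $(\lfloor ta/b\rfloor,\ (ta\bmod b)h)$. A source column contains at most $g$ of them, and a source row contains at most $\lceil b/a\rceil\le2b/a$. By König's theorem, the edges of a bipartite graph of maximum degree $k$ split into $k$ matchings. Hence at least
$$
\frac{gb}{\max(g,\,2b/a)}=\min(b,\,m/2)
$$
of these cells lie in distinct rows and distinct columns.

Suppose instead that $a>b$. Put $k=\min(\lfloor a/b\rfloor,h)$, and take the positions
$$
tq+j(n+1)=(ta+jb)h+j,\qquad0\le t<b,\quad0\le j<k.
$$
Since $j(n+1)<q$, they form a $b\times k$ product set in the target. Their source rows $\lfloor ta/b\rfloor+j$ are distinct because $k\le\lfloor a/b\rfloor$. Their source columns $(ta\bmod b)h+j$ are distinct because $k\le h$ and $\gcd(a,b)=1$. Finally, $bk\ge\min(a/2,n)$. Both cases give (8). ∎

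*Proof of Proposition 3.4.* Define the zero–one matrix
$$
\Pi_{(i,k),(j,l)}=T(e_ie_j^\top)_{kl}=\sum_\nu(A_\nu)_{ki}(B_\nu)_{lj}.
$$
It has rank at most $J$. Let $u_i$ be the sum of its rows $(i,k)$ over $k$, and let $w_k$ be their sum over $i$. Because $T$ is a permutation, $u_i$ and $w_k$ are zero–one vectors with exactly $n$ and $q$ ones, respectively. Also $\sum_iu_i=\sum_kw_k$.

The matrix with columns $u_1,\dots,u_m,w_1,\dots,w_p$ has rank at most $J$. By Cramer's rule, its kernel is spanned by integer vectors with at most $J+1$ nonzero entries, each equal up to sign to a minor. By Hadamard's inequality, these entries have absolute value at most $J^{J/2}$.

The kernel contains $(1,\dots,1,-1,\dots,-1)$, so one of the spanning vectors $(\alpha,-\beta)$ has $\sum_i\alpha_i\ne0$. Summing the coordinates of $\sum_i\alpha_iu_i=\sum_k\beta_kw_k$ gives $n\sum_i\alpha_i=q\sum_k\beta_k$. Thus
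$$
\frac ab=\frac{\sum_i\alpha_i}{\sum_k\beta_k}.
$$
Both sums are integers of absolute value at most $(J+1)J^{J/2}$. Since $a/b$ is in lowest terms, the same bound holds for $H$. ∎
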